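# Optimal complete covering of high dimensional cubes and critical grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N_d(\rho)$ be the least number of Euclidean balls of radius $\rho\sqrt d$ that cover $[-1,1]^d$. For all $d$ and $\rho$, we determine $N_d(\rho)$ within a factor $O(d^5)$ in terms of a linear programme on an interval. This gives the optimal covering radius of $n$-point designs within a factor $1+O(\log d/d)$, uniformly in $n$. We then identify the points that make complete covering expensive. For fixed $0<\rho<1$, a finite product grid has the same exponential covering rate as the whole cube. The vertices form such a grid exactly when $\rho\ge\rho_c$, where $1/\sqrt5<\rho_c<1/2$, and the rate has a corner at $\rho_c$. As $\rho\to0$, the least number of levels of such a grid is asymptotic to $\frac{3}{4\pi}(3\pi)^{1/3}\rho^{-4/3}$.

## 1 Introduction

### 1.1 Main notation

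- $\mathcal B_d(Z,r)$: the closed Euclidean ball with centre $Z$ and radius $r$;
- $r_1(\mathbb Z_n)$: the least $r$ for which the balls centred at the points of a design $\mathbb Z_n=\{Z_1,\dots,Z_n\}$ cover $[-1,1]^d$;
- $r^*_{n,d}$: the minimum of $r_1(\mathbb Z_n)$ over all $n$-point designs;
- $S$: a non-empty compact subset of $[-1,1]$, omitted from the notation when $S=[-1,1]$;
- $N_d(S,\rho)$: the least number of balls of radius $\rho\sqrt d$ covering $S^d$;
- $|\mu|$: the total mass of a non-negative measure $\mu$;
- $\varphi$: the standard normal density;
- $c,C$: positive constants, absolute unless stated otherwise.

### 1.2 Main problems of interest

Noonan and Zhigljavsky [1] analysed a two-level design $\mathbb D_{n,\delta}$ with $n=2^{d-1}$ points. For $\delta=1/2$ and large $d$, it needs a radius $\sqrt3$ times larger to cover the whole cube than to cover most of it. Their advice is not to try to cover the vertices. This raises two questions about the cube itself.

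**1. Optimal covering.** How small can the covering radius be? This is the minimax design problem of [2]. It is also the optimal covering problem of [1] with $\gamma=0$ and $n$ prescribed.

**2. Critical grids.** Are the vertices really the obstacle? If they are not, which points are?

**Definition 1.** Let $0<\rho<1$. The set $S$ is *critical* for $\rho$ if $N_d(S,\rho)\ge e^{-o(d)}N_d(\rho)$ as $d\to\infty$. The least cardinality of a critical set is denoted by $L(\rho)$.

It is not clear from the definition that $L(\rho)$ is finite.

### 1.3 Reduction to a one-dimensional problem

For $A\ge0$ put $\mathcal K_A\mu(x)=\int e^{-A^2(x-y)^2/2}\,d\mu(y)$ and

$$
M_S(A)=\min\{|\mu|:\ \mathcal K_A\mu\ge1\text{ on }S\}=\max\{|\nu|:\ \operatorname{supp}\nu\subset S,\ \mathcal K_A\nu\le1\text{ on }\mathbb R\}.\tag{1}
$$

Both $\mu$ and the constraint on $\nu$ may be restricted to $[-1,1]$. Equality and attainment therefore follow from the minimax theorem for a continuous kernel on compact sets. Since $|\nu|\le\int\mathcal K_A\mu\,d\nu=\int\mathcal K_A\nu\,d\mu\le|\mu|$, every optimal pair satisfies

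$$
\mathcal K_A\mu=1\text{ on }\operatorname{supp}\nu,\qquad \mathcal K_A\nu=1\text{ on }\operatorname{supp}\mu.\tag{2}
$$

Define

$$
H_S(\rho)=\max_{A\ge0}\left[\log M_S(A)-A^2\rho^2/2\right].\tag{3}
$$

For $S=[-1,1]$, let $\mathcal A(\rho)$ be the set of maximizers.

### 1.4 Relation to earlier work

Schütt [3] determined $r^*_{n,d}$ within constant factors. Recent work on designs in high dimensional cubes [4] concentrates on quantization.

Exponential covering rates of product sets are classically expressed as a maximum of rate–distortion functions [5, 6]; see [7] for related results on $\ell_p$-balls. Formula (3) is the dual form of that expression, and we do not claim the limit $d^{-1}\log N_d\to H$ as new. The classical method leaves a factor $e^{o(d)}$ for fixed $\rho$. We replace it by a polynomial, uniformly in $\rho$. The passage from fractional to ordinary coverings follows [8, 9].

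Discreteness of optimal measures is familiar in rate–distortion theory [10, 11]. Counting atoms through sign changes and complex zeros was used in [12] for the amplitude-constrained Gaussian channel. For that channel, Abbott and Machta [13] predicted order $A^{4/3}$ atoms by considering combs with slowly varying spacing, and we use such combs as comparison measures. A lower bound of that order is in [14]. Counting laws are given in the preprints [15, 16, 17], with leading coefficient $\frac3{4\pi}(3\pi/2)^{1/3}$ in [17].

Those results concern one measure maximizing an entropy. Problem (1) couples two unknown discrete measures and has a different coefficient. We do not use those results.

### 1.5 Structure of the paper and the main results

Section 2 answers the first question. Theorem 1 determines $N_d(S,\rho)$ within a factor $Cd^5$, and Corollary 1 gives $r^*_{n,d}$.

Sections 3 and 4 answer the second. Theorem 2 describes all critical sets and the design points that cover them. Theorem 3 shows that the vertices are critical only above a threshold radius. Theorem 4, the hardest result, gives the number and the limiting density of the critical levels as $\rho\to0$. Technical proofs are in Appendices A–D.

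## 2 Optimal covering

### 2.1 Properties of the one-dimensional problem

**Lemma 1.**

(a) For $t\ge1$, $M_S(A)\le M_S(tA)\le tM_S(A)$ and $H_S(\rho/t)\le H_S(\rho)+\log t$. The maximum in (3) is attained, and all maximizers lie in $[0,1/\rho]$.

(b) For $A>0$, optimal measures in (1) give mass at most $C$ to each interval of length $1/A$.

(c) $M(A)\le e^{A^2/2}$, with equality for $A\le1$, and
$$\sqrt{2/\pi}\,A\le M(A)\le1+\sqrt{2/\pi}\,A.\tag{4}$$

(d) If $0<\rho<1$ and $A\in\mathcal A(\rho)$, then $A\ge1$ and $A\rho\ge c$. As $\rho\to0$, $A\rho\to1$ and $\rho e^{H(\rho)}\to\sqrt{2/(\pi e)}$.

**Proof.** (a) The kernel decreases in $A$, so $M_S$ is non-decreasing. If $\mu$ is feasible for $A>0$, then $t\mu$ convolved with the centred normal law of variance $A^{-2}-(tA)^{-2}$ is feasible for $tA$. Also $1\le M_S(A)\le e^{A^2/2}$, the upper bound coming from $\mu=e^{A^2/2}\delta_0$. So $M_S$ is continuous and $M_S(A)/A$ is non-increasing. The remaining claims follow.

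(b) The bound for $\nu$ follows from $\mathcal K_A\nu\le1$. For an interval $J$ of length $1/A$, (2) gives
$$\mu(J)=\int\mathcal K_A(\mu|_J)\,d\nu\le\int\min\left(1,\ \mu(J)e^{-A^2\operatorname{dist}(x,J)^2/2}\right)d\nu(x).$$
Splitting at distance $R/A$, with $R$ a large constant, gives $\mu(J)\le C+\mu(J)/2$.

(c) For $A\le1$, the measure $\nu=\frac12e^{A^2/2}(\delta_{-1}+\delta_1)$ is feasible because $\cosh t\le e^{t^2/2}$. For the lower bound in (4), take $\nu=A(2\pi)^{-1/2}dx$ on $[-1,1]$. For the upper bound, take $\mu=\nu+\frac12(\delta_{-1}+\delta_1)$ and use $\int_t^\infty\varphi\le\frac12e^{-t^2/2}$ for $t\ge0$.

(d) By (c), the bracket in (3) strictly increases on $[0,1]$, so $A\ge1$. With $a=A\rho$, (4) gives
$$\sqrt{2/(\pi e)}\le\rho e^{H(\rho)}\le\left(\rho+\sqrt{2/\pi}\,a\right)e^{-a^2/2}.$$
This forces both limits. Together with $A\ge1$, it gives $A\rho\ge c$. $\square$

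### 2.2 The number of balls

**Theorem 1.** For all $S$, $d\ge1$ and $\rho>0$,
$$e^{dH_S(\rho)}\le N_d(S,\rho)\le Cd^5e^{dH_S(\rho)}.$$

**Proof.** Put $r=\rho\sqrt d$. If $\nu$ is optimal in (1), then
$$\nu^{\otimes d}(\mathcal B_d(Z,r))\le e^{A^2r^2/2}\prod_i\mathcal K_A\nu(z_i)\le e^{A^2r^2/2}.$$
Since $\nu^{\otimes d}(S^d)=M_S(A)^d$, the lower bound follows.

For the upper bound we construct a measure $\Pi$ with
$$|\Pi|\le Cd^3e^{dH_S(\rho)},\qquad \Pi(\mathcal B_d(X,r))\ge1\quad\text{for all }X\in S^d.\tag{5}$$
Let $A_j=\sqrt j/r$, and let $\mu_j$ be optimal for $A_j$, with $\mu_0=\delta_0$. Fix $X\in S^d$ with $\|X\|>r$. Let $Y^0,Y^1,\dots$ be independent vectors with independent coordinates, where $y^j_i$ has law
$$e^{-A_j^2(x_i-y)^2/2}\,\mu_j(dy)\big/\mathcal K_{A_j}\mu_j(x_i).$$
The denominator is at least 1, so Lemma 1(b) gives
$$\mathbb P\{A_j^2(x_i-y_i^j)^2>t\}\le C_1e^{-t/2}\qquad(t\ge0),$$
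with $C_1\ge1$. Hence $\mathbb E\|X-Y^j\|^2\le2C_1dr^2/j$. For $J=\lceil4C_1d\rceil$ it follows that $\mathbb P\{\|X-Y^J\|\le r\}\ge1/2$. As $Y^0=0$, some $j<J$ satisfies
$$\mathbb P\{\|X-Y^j\|>r\}\ge\tfrac12,\qquad\mathbb P\{\|X-Y^{j+1}\|\le r\}\ge\tfrac12 .$$

Define $t$ by $e^{t/2}=8C_1d$. With probability at least $1/8$, both events occur and $A_j^2(x_i-y^j_i)^2\le t$ for all $i$. Let $Y^{j,l}$ take its first $l$ coordinates from $Y^{j+1}$ and the others from $Y^j$. On the event just described, the first $l$ with $\|X-Y^{j,l}\|\le r$ satisfies $A_j^2\|X-Y^{j,l}\|^2\ge j-t$.

The density of $Y^{j,l}$ with respect to $\Pi_{j,l}=\mu_{j+1}^{\otimes l}\otimes\mu_j^{\otimes(d-l)}$ is at most $e^{-A_j^2\|X-Y\|^2/2}$. Therefore
$$\tfrac18\le e^{(t-j)/2}\sum_{l=1}^d\Pi_{j,l}(\mathcal B_d(X,r)).$$
By (3), $|\mu_j|\le e^{H_S(\rho)+j/(2d)}$, so $e^{-j/2}|\Pi_{j,l}|\le e^{dH_S(\rho)+1/2}$. Thus (5) holds for
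$$\Pi=\delta_0+8e^{t/2}\sum_{j<J}\sum_{l=1}^de^{-j/2}\Pi_{j,l},$$
where the atom at the origin serves the points with $\|X\|\le r$.

Finally, let $S'$ be a maximal $\rho/(d+1)$-separated subset of $S$, and apply (5) with $\rho'=\rho d/(d+1)$. A ball of radius $\rho'\sqrt d$ contains at most $s=(2d^{3/2}+1)^d$ points of $(S')^d$. Lovász's theorem [8] states that, for covers of a finite set by sets of size at most $s$, the covering number is at most $1+\log s$ times the fractional covering number. So $Cd^5e^{dH_S(\rho')}$ such balls cover $(S')^d$. The concentric balls of radius $r$ cover $S^d$, and $dH_S(\rho')\le dH_S(\rho)+1$ by Lemma 1(a). $\square$

### 2.3 The optimal covering radius

**Corollary 1.** For all $n,d\ge1$ there is a unique $\rho\in(0,1]$ with $H(\rho)=d^{-1}\log n$, and
$$\rho\sqrt d\le r^*_{n,d}\le\rho\sqrt d\left(1+C\,\frac{\log 2d}{d}\right).$$

**Proof.** We have $H(1)=0$, and $H$ is convex in $\rho^2$. By Lemma 1(d), $dH/d\log\rho=-(A\rho)^2\le-c$ almost everywhere on $(0,1)$. This gives existence and uniqueness of $\rho$, and Theorem 1 gives the lower bound. Put $t=(Cd^5)^{1/(cd)}$. If $t\rho<1$, Theorem 1 gives $N_d(t\rho)\le n$. If $t\rho\ge1$, one ball suffices. $\square$

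We add two remarks on the case $n=2^{d-1}$ studied in [1].

1. Maximizing the upper bound from (4) gives $H(0.365)<0.692<\log2$. Hence $r^*_{n,d}<0.365\sqrt d$ for large $d$. The designs $\mathbb D_{n,\delta}$ need at least $(1/2-o(1))\sqrt d$.
2. By comparing volumes, covering a fixed positive fraction of the cube needs radius at least $((2\pi e)^{-1/2}-o(1))\sqrt d$. The ratio of the optimal weak and complete covering radii therefore exceeds $0.66$ for large $d$. For $\mathbb D_{n,1/2}$ the ratio tends to $1/\sqrt3$.

## 3 Critical grids

### 3.1 The two optimal measures

**Proposition 1.** For $S=[-1,1]$ and $A>0$, the optimal measures $\mu_A,\nu_A$ in (1) are unique, symmetric and finitely supported in $[-1,1]$. The points $\pm1$ are atoms of $\nu_A$. If $\mu_A$ has $K$ atoms, then $\nu_A$ has $K$ or $K+1$.

**Proof.** Take an optimal pair and put $f=\mathcal K_A\mu$, $g=\mathcal K_A\nu$. The sets $\mathcal X=\{x\in[-1,1]:f=1\}$ and $\mathcal Y=\{g=1\}\subset[-1,1]$ are finite by analyticity. By (2) they contain the supports of $\nu$ and $\mu$, of sizes $L$ and $K$ respectively.

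A non-zero sum $\sum q_j(x)e^{b_jx}$ with polynomial coefficients has fewer than $\sum(1+\deg q_j)$ real zeros, counted with multiplicity [18, Part V]. Apply this to $f'$ and $g'$. By Rolle's theorem, $f-1$ has at most $2K$ zeros and $g-1$ has at most $2L$. The zeros in $\mathcal Y$ and in $\mathcal X\setminus\{\pm1\}$ are multiple, so
$$K\le|\mathcal Y|\le L\le|\mathcal X|\le K+1.$$

Since $|\mathcal Y|\le L$, the same bound on zeros shows that
$$\mu\text{ is the only measure on }\mathcal Y\text{ with }\mathcal K_A\mu=1\text{ on }\operatorname{supp}\nu.\tag{6}$$
If $\tilde\nu$ is also optimal, then $\nu-\tilde\nu$ has at most $K+1$ atoms and $\mathcal K_A(\nu-\tilde\nu)$ has $K$ double zeros. Hence $\tilde\nu=\nu$. Uniqueness gives symmetry.

If $\pm1$ were not atoms of $\nu$, then $f-1$ would have $L\ge K$ zeros of even order. It also changes sign, which is impossible. $\square$

### 3.2 The hardest points and the centres that cover them

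**Theorem 2.** Fix $0<\rho<1$.

(a) A set $S$ is critical if and only if it contains $\operatorname{supp}\nu_A$ for some $A\in\mathcal A(\rho)$. In that case $N_d(\rho)\le Cd^5N_d(S,\rho)$ for every $d$. In particular,
$$L(\rho)=\min_{A\in\mathcal A(\rho)}\#\operatorname{supp}\nu_A<\infty.$$

(b) Let $A\in\mathcal A(\rho)$. Consider designs with $\log n\le dH(\rho)+o(d)$ and $r_1(\mathbb Z_n)\le(\rho+o(1))\sqrt d$. Let $X$ have independent coordinates with law $\nu_A/M(A)$, and let $Z$ be a nearest design point to $X$. Then any given weak neighbourhood of $\mu_A/M(A)$ contains the law of $z_i$ for all but $o(d)$ indices $i$.

**Proof.** (a) By Theorem 1, $S$ is critical exactly when $H_S(\rho)=H(\rho)$. Since $M_S\le M$, this means that $M_S(A)=M(A)$ for some $A\in\mathcal A(\rho)$. By uniqueness of $\nu_A$, this is equivalent to $\operatorname{supp}\nu_A\subset S$.

(b) Put $g=\mathcal K_A\nu_A$ and $\Gamma(dx\,|\,y)=e^{-A^2(x-y)^2/2}\nu_A(dx)/g(y)$. Let $Q_i$ be the law of $z_i$. Let $D_i\ge0$ be the relative entropy of the law of $(x_i,z_i)$ with respect to $\Gamma(dx\,|\,y)Q_i(dy)$. In terms of mutual information,
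$$D_i-\mathbb E\log g(z_i)=I(x_i;z_i)-\log M(A)+\tfrac12A^2\,\mathbb E(x_i-z_i)^2.$$
The $x_i$ are independent, so $\sum_iI(x_i;z_i)\le I(X;Z)\le\log n$. Hence the non-negative quantities $D_i$ and $-\mathbb E\log g(z_i)$ have sum $o(d)$.

Consider any sequence of laws $Q_i$ along which both quantities tend to zero. It is tight, and each limit $Q$ is supported on $\{g=1\}$. By Pinsker's inequality, $\int\Gamma(\cdot\,|\,y)\,dQ(y)=\nu_A/M(A)$. Thus $M(A)Q=\mu_A$ by (6), and the claim follows. $\square$

In particular, all but $o(d)$ factors of such a design take at least $\#\operatorname{supp}\mu_A$ levels. Part (b) describes the centres that serve the hardest points. Other parts of the cube may need other centres.

### 3.3 'Are the vertices the obstacle?'

**Theorem 3.** There is $\rho_c\in(1/\sqrt5,1/2)$ such that $\{-1,1\}$ is critical for $\rho\in(0,1)$ if and only if $\rho\ge\rho_c$. For these $\rho$,
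$$H(\rho)=\delta\operatorname{artanh}\delta+\log\rho,\qquad\delta=\sqrt{1-\rho^2},\tag{7}$$
and the corresponding measure $\mu_A$ is supported on $\{-\delta,\delta\}$. The function $H$ is not differentiable at $\rho_c$.

The proof is in Appendix A.

For example, the factorial design $\{\pm\frac12\}^d$ uses $2^d$ balls of radius $\sqrt d/2$. By (7), the least possible number is $(1.564\ldots)^d$ up to a polynomial factor. For $\rho<\rho_c$, the cube needs exponentially more balls than its vertices do.

## 4 The number of levels

### 4.1 The four-thirds law

**Theorem 4.** Let $\omega_A$ be either $\mu_A$ or $\nu_A$. As $A\to\infty$,
$$A^{-4/3}\sum_{y\in\operatorname{supp}\omega_A}\delta_y\ \longrightarrow\ \frac1{2\pi}\big(3\pi(1-|t|)\big)^{1/3}\,dt$$
weakly on $[-1,1]$. Consequently,
$$L(\rho)\sim\frac3{4\pi}(3\pi)^{1/3}\rho^{-4/3}\qquad(\rho\to0).$$

For designs with $n=m^d$ points, where $d\to\infty$ first and then $m\to\infty$, Lemma 1(d) turns this into
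$$L\sim\tfrac34\left(3e^2/4\right)^{1/3}m^{4/3}\approx1.327\,m^{4/3}.$$
By Theorem 2(b), optimal designs need asymptotically at least this many levels in almost every factor. A full factorial design of the same size has only $m$.

### 4.2 Reduction to three lemmas

Let $\mu,\nu$ be the images of $\sqrt{2\pi}\mu_A,\sqrt{2\pi}\nu_A$ under $x\mapsto Ax$. Put
$$I=[-A,A],\quad\ell=A^{1/3},\quad\kappa(x)=\big(3\pi(A-|x|)\big)^{1/3},\quad u=\varphi*\mu-1,\quad w=1-\varphi*\nu.$$
Then $u\ge0$ on $I$ and $u=0$ on $\operatorname{supp}\nu$. Likewise $w\ge0$ on $\mathbb R$ and $w=0$ on $\operatorname{supp}\mu$. By Lemma 1(b),
$$|u(z)|+|w(z)|\le Ce^{(\operatorname{Im}z)^2/2}\qquad(z\in\mathbb C).\tag{8}$$

We must show that the atoms have local density $\kappa/(2\pi)$. The first two lemmas bound all gaps between atoms from above. The third finds a long gap in every window of length of order $\ell$.

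**Lemma 2.** Uniformly on $I$, $u(x)+w(x)\le\exp(-\kappa(x)^2/2+o(\ell^2))$.

**Lemma 3.** Let $\omega\in\{\mu,\nu\}$, $0<\eta<1$ and $q\ge q_0(\eta)$. If
$$\int|\varphi*\omega(x_0+y)-1|\,e^{-\eta y^2/2}\,dy\le e^{-q^2/2},$$
then $\operatorname{dist}(x_0,\operatorname{supp}\omega)<\pi/((1-\eta)q)$.

**Lemma 4.** There is an absolute constant $R_0\ge80$ with the following property. Fix $R\ge R_0$ and $e^{-R^2/6}\le\eta\le1/10$. For large $A$, every $x_1\in[0,A]$ and $\omega\in\{\mu,\nu\}$, there is $x_0$ with $|x_0-x_1|\le R\ell+1$ and
$$\operatorname{dist}(x_0,\operatorname{supp}\omega)\ge\pi/\kappa_\eta,\qquad\kappa_\eta=\big(3\pi(A-x_1+4\eta A)\big)^{1/3}.$$

These lemmas are proved in Appendices B, C and D.

### 4.3 Proof of Theorem 4

**Lower bound.** Fix $0<\varepsilon<1/2$ and let $|x_0|\le(1-\varepsilon/2)A$. Split the integral in Lemma 3 at $|y|=\sqrt A$. By Lemma 2 it is at most $\exp(-\kappa(x_0)^2/2+o(\ell^2))$. Since $\eta$ is arbitrary, both measures satisfy
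$$\operatorname{dist}(x_0,\operatorname{supp}\omega)\le(1+o(1))\,\pi/\kappa(x_0)\tag{9}$$
uniformly in this range. This is the required lower bound on the density.

For the upper bounds, let $\omega$ be one of the two measures and $\omega'$ the other. The function $v=\varphi*\omega'-1$ has a multiple zero at every atom of $\omega$ in $(-A,A)$. The map $\tanh(\pi z/(4k))$ takes the strip $|\operatorname{Im}z|<k$ conformally onto the unit disc. Dividing $v$ by these factors and using (8), we get for real $x$ and any $k>0$
$$\log|v(x)|\le\frac{k^2}2+C-2\sum_yG\Big(\frac{x-y}k\Big),\qquad G(t)=\log\coth\frac{\pi|t|}4.\tag{10}$$
The sum is over those atoms. Note that $\int G=\pi$ and $G(t)\ge2e^{-2|t|}$.

**A rough upper bound.** Suppose that $[x_1-\ell,x_1+\ell]$, with $x_1\in[0,A]$, contains $C_2\ell^2$ atoms of $\omega$. If $C_2$ is a large enough constant, (10) with $k=\ell$ gives $|v(x)|\le e^{-16\ell^2}$ for $|x-x_1|\le(R_0+9)\ell$.

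Apply Lemma 3 with $\eta=1/2$ and $q=5\ell$. Every $x_0$ with $|x_0-x_1|\le R_0\ell+1$ is then within $\pi/(2.5\ell)$ of an atom of $\omega'$. This contradicts Lemma 4, since $\kappa_{1/10}<2.5\ell$. By symmetry, the set where $|x|\le\varepsilon A$ or $|x|\ge(1-\varepsilon)A$ therefore contains $O(\varepsilon A^{4/3})$ atoms.

**The sharp upper bound.** Let $\varepsilon A\le x_1\le(1-\varepsilon)A$ and $k=\kappa(x_1)\ge\varepsilon\ell$. Suppose that, along a sequence $A\to\infty$, the interval $[x_1-k,x_1+k]$ contains at least $(1+\varepsilon)k^2/\pi$ atoms of $\omega$. Put
$$R'=R/\varepsilon+4,\qquad\zeta=\varepsilon e^{-2(R'+1)},\qquad\eta=\varepsilon\zeta/7,$$
and fix $R\ge R_0$ so large that $\eta\ge e^{-R^2/6}$.

By (9), we can divide $[x_1-\sqrt A,x_1+\sqrt A]$ into equal intervals of length $(1+o(1))2\pi/k$ and select one atom in each. For $|x-x_1|\le R'k$, the selected atoms contribute at least $(1-o(1))k^2/2$ to the sum in (10). At least $(\varepsilon-o(1))k^2/\pi$ further atoms lie within $k$ of $x_1$. Hence
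$$|v(x)|\le e^{-(1+\zeta)k^2/2}\qquad(|x-x_1|\le R'k).$$

Let $|x_0-x_1|\le R\ell+1\le(R'-3)k$. Use the last bound for $|y|\le3k$, Lemma 2 for $3k<|y|\le\sqrt A$, and (8) beyond. This gives
$$\int|v(x_0+y)|\,e^{-\zeta y^2/16}\,dy\le e^{-(1+\zeta-o(1))k^2/2}.$$
Lemma 3, with parameter $\zeta/8$ and $q=(1+0.4\zeta)k$, places an atom of $\omega'$ at distance less than $\pi/((1+\zeta/5)k)$ from $x_0$. But $\kappa_\eta\le(1+4\eta/\varepsilon)^{1/3}k<(1+\zeta/5)k$. This contradicts Lemma 4.

Letting $\varepsilon\to0$ proves the weak convergence. The formula for $L(\rho)$ follows from Theorem 2(a) and Lemma 1(d). $\square$

## Appendix A: Proof of Theorem 3

Put $V=\{-1,1\}$, $\lambda=A^2/2$, $\Lambda(\lambda)=\log M(A)$ and $\Lambda_V(\lambda)=\log M_V(A)$. By symmetry in the dual problem,
$$\Lambda_V(\lambda)=\min_\delta\left[\lambda(1+\delta^2)-\log\cosh2\lambda\delta\right].$$
For $\lambda\le1/2$ the minimizer is $\delta=0$. Otherwise the minimizers are $\pm\tanh t$, where $2\lambda=t\coth t$, and $\Lambda_V'=\cosh^{-2}t$. So $\Lambda_V-\lambda\rho^2$ has a unique maximum, at $\cosh t=1/\rho$, and $H_V$ is given by (7).

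Now take $\mu$ proportional to $\delta_{-\delta}+\delta_\delta$. Then $\log\mathcal K_A\mu(x)$ is concave in $x^2$, so only the constraints at $0$ and $\pm1$ matter:
$$\Lambda(\lambda)\le\max\{\lambda\delta^2,\ \lambda(1+\delta^2)-\log\cosh2\lambda\delta\}.\tag{11}$$
Let $t_1$ solve $2\tanh t\cdot(\log\cosh t)/t=1$; the left side is increasing. Put $\lambda_1=\log\cosh t_1=\frac12t_1\coth t_1$.

For $\lambda\le\lambda_1$, (11) gives $\Lambda=\Lambda_V$. For $\lambda>\lambda_1$, equality would force $\mu_A$ to be symmetric and supported on $\pm\tanh t$, by (2). The constraint at $0$ would then fail. So $V$ is critical exactly when (3) has a maximizer $\lambda\le\lambda_1$. Maximizers are non-increasing in $\rho$, and limits of maximizers are maximizers. Hence $V$ is critical on an interval $[\rho_c,1)$.

Let $\cosh t_0=\sqrt5$. Then $t_0=1.443\ldots$ and $2\tanh t_0\log\cosh t_0=1.439\ldots$, so $t_0<t_1$.

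**The bound $\rho_c<1/2$.** For $\lambda\ge\lambda_1$, define $t$ by $\log\cosh t=\lambda$ and take $\delta=t/(2\lambda)$ in (11). Then $\Lambda\le U:=t^2/(4\lambda)$, with equality at $\lambda_1$, and
$$4\lambda^2\left(\tfrac14-U'(\lambda)\right)=(t-\lambda)^2-\frac{4\lambda t}{e^{2t}-1}.$$
For $t\ge t_0$ the square increases. The fraction decreases, because its logarithmic derivative in $t$ is below $1/\lambda+1/t-2<0$. At $t_0$ the two terms are $0.408\ldots$ and $0.274\ldots$. So $U'<1/4$.

At $\rho=1/2$ the only maximizer is therefore that of $\Lambda_V-\lambda/4$, which is below $\lambda_1$. All maximizers stay below $\lambda_1$ for slightly smaller $\rho$.

**The bound $\rho_c>1/\sqrt5$.** Take $A=2$ and masses $0.345,\,0.31,\,0.345$ at $-1,0,1$. Their image under $\mathcal K_A$ is
$$g(y)=e^{-2y^2}(0.31+0.69e^{-2}\cosh4y).$$
The largest of $g(0),g(0.1),\dots,g(1)$ is $g(0.7)=0.4055\ldots$. Since $(\log g)''\ge-4$, we get $\max g\le0.406e^{0.005}$. Thus $\log M(2)>0.896$, and $H(1/\sqrt5)>0.496$, whereas $H_V(1/\sqrt5)=0.486\ldots$.

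Finally, at $\rho_c$ the maximizer for $H_V$ is also a maximizer for $H$. It is below $\lambda_1$ because $1/\rho_c<\cosh t_1$. Letting $\rho\uparrow\rho_c$ gives a second maximizer, which is at least $\lambda_1$. So $H$ has a corner at $\rho_c$. $\square$

## Appendix B: Proof of Lemma 2

Fix a small $\eta>0$; constants may depend on it. On $[-1,1]$ put
$$p(t)=\left[3(\pi-\eta)\left(1+2\eta-\sqrt{t^2+\eta^2}\right)\right]^{1/3},\qquad\psi=p^2/2-\sqrt\eta.$$
Then $p>0$, $\psi(\pm1)<0$ and $p|\psi'|\le\pi-\eta$. Let $\Psi(x)=\ell^2\psi(x/A)$. It suffices to prove that $u+w\le e^{-\Psi}$ on $I$ for large $A$, and then let $\eta\to0$.

Suppose this fails along a sequence $A\to\infty$. Let $x_0$ maximize $(u+w)e^\Psi$ on $I$, and put
$$e_0=(u+w)(x_0),\qquad s=\Psi'(x_0),\qquad k=\ell\,p(x_0/A).$$
Then $k\asymp\ell$, $e_0\ge e^{-k^2/2}$ and $|s|k\le\pi-\eta$. Since $u+w$ is bounded, $x_0$ is at distance at least $cA$ from $\pm A$. Move the origin to $x_0$. Then
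$$e^{sx}(|u(x)|+w(x))\le e_0e^{Cx^2/\ell^4}\qquad(x\in\mathbb R).\tag{12}$$
On $I$ this follows from $\Psi''=O(\ell^{-4})$. Outside $I$ it follows from (8) and $|x|\ge cA$.

**Step 1: a bound off the real axis.** Let $W=\sqrt A\log A$, and let $v$ be $u$ or $w$. Consider the rectangle $|\operatorname{Re}z|\le3W$, $0\le\operatorname{Im}z\le k$. The subharmonic function $\log|e^{sz}v(z)/(2e_0)|$ is at most $0$ on its base, by (12). It is at most $k(k+1)$ throughout, by (8). So it is bounded by the harmonic function
$$(k+1)\operatorname{Im}z+2k(k+1)\cos(\operatorname{Im}z/k)\,\frac{\cosh(\operatorname{Re}z/k)}{\cosh(3W/k)}.$$
Consequently
$$|e^{sz}v(z)|\le Ce_0e^{k|\operatorname{Im}z|}\qquad(|\operatorname{Re}z|\le2W,\ |\operatorname{Im}z|\le1).\tag{13}$$

Put $\chi(x)=e^{sx-x^2/(2A)}$, $J=[-W,W]$ and $E=\int_J\chi(u+w)\,dx$. By (13) and Cauchy's estimate, $u+w\ge e_0/2$ for $|x|\le c/k$. Hence $E\ge ce_0/k$.

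**Step 2: an identity linking the two measures.** Let $\lambda=\sqrt{1-1/A}$ and $a+b=s$. Then
$$e^{a^2/2-(1-\lambda)ay}\chi(y)\varphi(\lambda y+a-x)=e^{b^2/2-(1-\lambda)bx}\chi(x)\varphi(\lambda x+b-y),$$
because both exponents equal $-(x^2+y^2)/2+\lambda xy+ax+by$. Integrating against $(d\mu(y)-dy)(d\nu(x)-dx)$ gives
$$\int e^{a^2/2-(1-\lambda)ay}\chi(y)w(\lambda y+a)\,(d\mu-dy)+\int e^{b^2/2-(1-\lambda)bx}\chi(x)u(\lambda x+b)\,(d\nu-dx)=0.$$

Let $a$ be real with $|a|\le2$. By (12) and Lemma 1(b), arguments of modulus above $W/2$ contribute $O(e_0e^{-c\log^2A})=o(E)$. On $J$ the integrands are non-negative. There the factors $e^{(a^2-b^2)/2}$, $e^{(1-\lambda)ay}$ and $\chi(y)/\chi(\lambda y+a)$ are $1+o(1)$, as are their analogues with $b$. Define
$$F_1(z)=\int_J\chi(y)w(\lambda y+z)\,d\mu(y),\qquad F_2(z)=\int_J\chi(x)u(\lambda x+z)\,d\nu(x).$$
We obtain, uniformly for $|a|\le2$,
$$F_1(a)+F_2(s-a)=(1+o(1))E,\qquad F_1(a)\ge0,\quad F_2(s-a)\ge0.\tag{14}$$

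**Step 3: passage to the limit.** Let $\Phi(z)=\int_J\chi(y)|w(\lambda y+z)|\,d\mu(y)$. The function $\log(\Phi/E)-k|\operatorname{Im}z|$ is subharmonic in the upper and lower unit half-discs. It is at most $o(1)$ on the diameter, by (14), and at most $C\log A$ on the arcs, by (13). The harmonic measure of an arc at $z$ is $O(|z|)$. Hence
$$|F_1(z)|\le\Phi(z)\le(1+o(1))Ee^{k|\operatorname{Im}z|}\qquad(|z|\le k^{-1/2}).\tag{15}$$

For each atom $y\in J$ of $\mu$, the function $w(\lambda y+z)$ vanishes at $z=(1-\lambda)y=o(1/k)$. By Cauchy's formula, $w(\lambda y)$ is at most $o(1)$ times the mean of $|w(\lambda y+z)|$ over $|z|=1/k$, uniformly in $y$. So (15) gives $F_1(0)=o(E)$. In the same way $F_2(0)=o(E)$, and then (14) gives $F_1(s)=(1+o(1))E$.

Pass to a subsequence along which $sk\to s_*$ and $2F_1(z/k)/E-1$ converges locally uniformly. The limit $T$ is entire of exponential type at most 1. It maps $\mathbb R$ into $[-1,1]$, with $T(0)=-1$ and $T(s_*)=1$. The Duffin–Schaeffer inequality [19] states that such a function satisfies $T'^2+T^2\le1$ on $\mathbb R$. Therefore $|s_*|\ge\pi$, contradicting $|s|k\le\pi-\eta$. $\square$

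## Appendix C: Proof of Lemma 3

We use a standard band-limited test function with a Gaussian cut-off. Take $x_0=0$, $k=(1-\eta)^{3/4}q$ and $a=\pi(1-\eta)^{-1/4}$. Put
$$T(x)=\frac{(a^2-x^2)\cos^2(x/2)}{(\pi^2-x^2)^2},\qquad h(y)=T(ky)e^{-\eta y^2/2}.$$
The function $T$ is integrable and entire of exponential type 1. Its Fourier transform is therefore continuous and supported in $[-1,1]$. Poisson summation over $\pi+2\pi\mathbb Z$ gives $\int T=4\pi T(\pi)>0$. Hence $\int h\ge c(\eta)/k$ for large $k$.

For real $\xi$, the function $e^{i\xi y-\eta y^2/2}$ is the convolution of $\varphi$ with
$$(1-\eta)^{-1/2}\exp\frac{\xi^2+2i\xi y-\eta y^2}{2(1-\eta)}.$$
Integrating over $|\xi|\le k$, we get $h=\varphi*h_1$ with $|h_1(y)|\le C(\eta)e^{k^2/(2(1-\eta))}e^{-\eta y^2/2}$. Thus
$$\left|\int h\,d\omega-\int h\right|=\left|\int h_1\,(\varphi*\omega-1)\right|\le C(\eta)e^{-(1-\sqrt{1-\eta})q^2/2}.$$
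So $\int h\,d\omega>0$ for large $q$. Since $h\le0$ for $|y|\ge a/k=\pi/((1-\eta)q)$, the lemma follows. $\square$

## Appendix D: Proof of Lemma 4

We first prove two auxiliary lemmas.

A *phase* is a family of real functions $\theta$, indexed by $A\to\infty$, with two properties. First, $\theta'\asymp\ell$ on $\mathbb R$. Second, in every strip $|\operatorname{Im}z|=O(\ell)$, $\theta$ is holomorphic for large $A$ and $\theta''=O(\ell^{-2})$. Until the proof of Lemma 4 itself, constants may depend on the phase and the strip.

For $z$ in such a strip, put $k=\theta'(z)$ and $Q(\xi)=\theta(z+\xi)-\theta(z)-k\xi$. For real $t$ we have $Q(ik+t)=Q(ik)+O(|t|/\ell+t^2/\ell^2)$. We can therefore define a bounded holomorphic function $\beta$ by
$$e^{-i\beta(z)}=\int_{-\ell}^{\ell}\varphi(t)e^{iQ(ik+t)}dt,\qquad\beta(z)=k^2\int_0^1(1-v)\,\theta''(z+ivk)\,dv+O(1/\ell).\tag{16}$$
Write $\beta=\beta_1+i\beta_2$, where $\beta_1,\beta_2$ are holomorphic and real on $\mathbb R$. Set
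$$\mathcal T\theta=\theta-\beta_1,\qquad B=\exp(\beta_2-\theta'^2/2).$$
By Cauchy's estimates, $\mathcal T\theta$ is a phase, $(\mathcal T\theta)'=\theta'+O(1/\ell)$ and $B'/B=O(1/\ell)$. For real $x$, moving the line of integration to $x+ik+\mathbb R$ gives
$$\varphi*e^{i\theta}(x)=e^{i\theta(x)-k^2/2}\int\varphi(t)e^{iQ(ik+t)}dt=B(x)e^{i\mathcal T\theta(x)}\big(1+O(e^{-c\ell^2})\big).\tag{17}$$

**Lemma 5.** Let $\theta$ be a phase and $A$ large. For each real $\tau$ and either sign, there is a positive measure $\tilde\omega$ with support $\{y:\theta(y)\in\tau+2\pi\mathbb Z\}$ such that, uniformly on $\mathbb R$ and in $\tau$,
$$\pm(\varphi*\tilde\omega-1)=2B\left[1-A^{-12}\pm\cos(\mathcal T\theta-\tau)+O(e^{-c\ell^2})\right].$$

**Proof.** Put $\alpha(z)=2(1-A^{-12})\int_{-\ell}^\ell B(z+it)\varphi(t)\,dt$. This function is real on $\mathbb R$ and is $O(e^{-c\ell^2})$ in each strip.

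The convolution $\varphi*\alpha(x)$ is a planar Gaussian integral of $B$. On the disc of radius $\ell$ about $x$ we use the mean value property, and outside it we use $B'/B=O(1/\ell)$. This gives
$$\varphi*\alpha=2B\left[1-A^{-12}+O(e^{-c\ell^2})\right].$$

Give each support point $y$ the mass $2\pi(1\pm\alpha(y))/\theta'(y)$. Poisson summation in the variable $\theta(y)$ gives
$$\varphi*\tilde\omega=\sum_{j\in\mathbb Z}e^{-ij\tau}\,\varphi*\big((1\pm\alpha)e^{ij\theta}\big).$$
For $j\ge1$, integrate along $y=x+ik+t$. On this line $|\varphi(y-x)|=e^{k^2/2}\varphi(t)$ and
$$\operatorname{Im}\theta(y)=k\theta'(x+t)+O(1)\ge\max\left(k^2-C-C|t|/\ell,\ c\ell^2\right).$$
So the terms with $j\ge2$, and the part of the term $j=1$ containing $\alpha$, sum to $O(B(x)e^{-c\ell^2})$. Negative $j$ give the conjugates. Now use (17). $\square$

For $\omega\in\{\mu,\nu\}$ with atoms $y_1<y_2<\cdots$, call the intervals $[y_j,y_{j+1}]$ its *gaps*. Put
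$$\mathcal N_\omega(\theta)=\sum_j\min\{2\pi,\ \theta(y_{j+1})-\theta(y_j)\}.$$

**Lemma 6.** For every phase $\theta$ and $\omega\in\{\mu,\nu\}$,
$$\mathcal N_\omega(\mathcal T^2\theta)\le\mathcal N_\omega(\theta)+2\pi+o(1).$$

**Proof.** By Lemma 1(b), $w(A+C)\ge1/2$. Jensen's formula and (8) then show that $\mu$ has $O(A^2)$ atoms, and by Proposition 1 so does $\nu$.

Let $n_\omega(\theta,\tau)$ count the gaps containing a solution of $\theta\equiv\tau\pmod{2\pi}$. Then $\mathcal N_\omega(\theta)=\int_0^{2\pi}n_\omega(\theta,\tau)\,d\tau$.

We use the rule that convolution with $\varphi$ does not increase the number of sign changes of a discrete signed measure. For finitely many atoms, this is Descartes' rule for exponential sums [18, Part V]. Our case follows by truncation.

Take $\tilde\omega$ from Lemma 5 with the plus sign, and put $\tilde u=\varphi*\tilde\omega-1$. For almost all $\tau$, the measure $\mu-\tilde\omega$ has $2n_\mu(\theta,\tau)+2$ sign changes. The function $\tilde u$ is negative where $\mathcal T\theta\equiv\tau+\pi$. It is positive where $\mathcal T\theta-\tau-\pi$ is at distance at least $2A^{-6}$ from $2\pi\mathbb Z$.

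Thus, outside a set of $\tau$ of measure $O(A^{-4})$, the function $u-\tilde u=\varphi*(\mu-\tilde\omega)$ is negative at every atom of $\nu$. It is positive at each point of $I$ where $\mathcal T\theta\equiv\tau+\pi$. Therefore
$$2n_\nu(\mathcal T\theta,\tau+\pi)\le2n_\mu(\theta,\tau)+2.$$
The exceptional $\tau$ contribute $O(A^{-2})$ to the integral, so
$$\mathcal N_\nu(\mathcal T\theta)\le\mathcal N_\mu(\theta)+2\pi+o(1).\tag{18}$$

Now take the minus sign and put $\tilde w=1-\varphi*\tilde\omega$. Outside a similar exceptional set, $w-\tilde w=\varphi*(\tilde\omega-\nu)$ is negative at every atom of $\mu$. It is positive at every real solution of $\mathcal T\theta\equiv\tau$, including those on either side of $I$. Hence $2n_\mu(\mathcal T\theta,\tau)+2\le2n_\nu(\theta,\tau)+2$, and
$$\mathcal N_\mu(\mathcal T\theta)\le\mathcal N_\nu(\theta)+o(1).\tag{19}$$
Combine (18) and (19), in either order. $\square$

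**Proof of Lemma 4.** Suppose the conclusion fails along a sequence $A\to\infty$. Call $[\pm x_1-R\ell,\pm x_1+R\ell]$ the *windows*. By symmetry, $\omega$ has atoms beyond both ends of each window. Every gap meeting a window is shorter than $2\pi/\kappa_\eta$.

**Choice of the phase.** Put $\sigma_0=\pi(1+\eta)$ and
$$P_0(x)=3\sigma_0\max\big\{\eta A,\ (1+2\eta)A-\max(|x|,x_1)\big\}.$$
Let $P$ be the convolution of $P_0$ with the centred normal density of standard deviation $\ell$. Define $\theta$ by $\theta(0)=0$ and $\theta'=P^{1/3}$. Since $P\asymp A$ on $\mathbb R$ and $P'$ is bounded in each strip, $\theta$ is a phase.

On $\mathbb R$ we have $P\le3\pi(A-x_1+3.2\eta A)$. So both $\theta'$ and $(\mathcal T^2\theta)'$ are less than $\kappa_\eta$ for large $A$.

**The phase shift outside the windows.** Put $\sigma=\theta-\mathcal T^2\theta$, and let $x\in I$ lie outside the windows. Its distance $D$ from the corners $\pm x_1,\pm(1+\eta)A$ of $P_0$ is at least $R\ell$. Put
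$$\sigma_x=P_0'(x)/3,\qquad\Delta=e^{-D^2/(5\ell^2)}+\ell^{-1/2}.$$
In what follows, constants in $O(\Delta)$ are absolute. Errors $C(\eta)/\ell$ are absorbed by $\ell^{-1/2}$ for large $A$.

The function $P''$ is a signed sum of four Gaussians centred at the corners. On the disc $|z-x|\le D/4$ this gives $|P''|\le C\ell^{-1}e^{-D^2/(4\ell^2)}$. Hence
$$P'(z)=3\sigma_x+O(\Delta),\qquad P(z)=P_0(x)+3\sigma_x(z-x)+O(\ell).$$
Since $P_0(x)\ge3|\sigma_x|D$, we get $|P(z)/P_0(x)-1|\le1/4+o(1)$. So $\theta$ is holomorphic on this disc, and there
$$c(\eta)\ell\le|\theta'|\le3\ell,\qquad\theta'^2\theta''=\sigma_x+O(\Delta).\tag{20}$$
The upper bound on $|\theta'|$ holds with room to spare.

Formula (16) uses only values of $\theta$ within distance $4\ell$ of $z$. Over that distance $\theta'$ changes by at most $C(\eta)/\ell$. Therefore $\beta=\sigma_x/2+O(\Delta)$ on the concentric disc whose radius is smaller by $4\ell$, and the same holds for $\beta_1$. By Cauchy's estimates, $\mathcal T\theta$ satisfies (20) once the radius is reduced by a further $\ell$.

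Repeating the argument for $\mathcal T\theta$ gives $\sigma=\sigma_x+O(\Delta)$ on $|z-x|\le D/8$. In particular,
$$\sigma(x)=\sigma_x+O(\Delta),\qquad\sigma'(x)=O(\Delta/D).\tag{21}$$
The integral of $|\sigma'|$ over the part of $I$ outside the windows is therefore at most $Ce^{-R^2/5}+o(1)$.

**The contradiction.** Consider $\mathcal N_\omega(\mathcal T^2\theta)-\mathcal N_\omega(\theta)$. The gaps that miss the windows contribute at least $-Ce^{-R^2/5}-o(1)$.

On a gap that meets a window, both phases increase by less than $2\pi$. Such a gap contributes minus the increment of $\sigma$, and these contributions telescope. From left to right, $\sigma_x$ takes the values $\sigma_0,0,-\sigma_0$. By (21) the total is $2\sigma_0+O(e^{-R^2/5})+o(1)$, whether or not the two runs of gaps overlap.

Lemma 6 now gives
$$2\pi(1+\eta)\le2\pi+Ce^{-R^2/5}.$$
This contradicts $\eta\ge e^{-R^2/6}$ if $R_0$ is large enough. $\square$
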